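# The optimal accuracy of oracle approximation of largest simplices in convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A well-bounded $n$-dimensional convex body $K$ is given by a weak separation oracle, and the largest $j$-measure of a $j$-simplex in $K$ is to be approximated. For every constant $c>0$ we give a deterministic oracle-polynomial-time algorithm whose accuracy is at least $(c\log n/n)^{j/2}$ for all large $n$ and all $1\le j\le n$. Every oracle-polynomial-time algorithm, even a randomized one, obeys an upper bound of the same form. This closes a gap left by Brieden, Gritzmann and Klee. We also find the leading constant. For inputs of size at most $n^2$ and a budget of $N$ oracle calls, where $\log N/\log n\to\infty$ and $\log N=o(n)$, the best accuracy is $((2+o(1))\log N/n)^{j/2}$, uniformly in $j$.

*MSC:* 52B55; 68W25; 68Q17

*Keywords:* Largest simplex; Separation oracle; Query complexity; Ellipsoid; Concentration of measure

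## 0. Introduction

We write $\mathbb E^n$ for Euclidean $n$-space, $\mathbb B^n$ for its unit ball, and $\mathscr K^n$ for the family of its *bodies*, that is, compact convex sets with interior points. Logarithms are natural. For $K\in\mathscr K^n$ and $1\le j\le n$, let $\sigma(K,j)$ be the largest $j$-measure of a $j$-simplex in $K$. Our subject is the following task:

*Approximate $\sigma(K,j)$, given $j$, $n$ and a weak separation oracle for $K$.*

The case $j=1$ asks for the diameter. Larger values of $j$ lead to extremal determinants and optimal designs; see [4,8]. We use the model of Grötschel, Lovász and Schrijver [9], in which $K$ comes with a lower bound on its inradius and an upper bound on its distance from the origin. The input size is denoted by $s$.

Following Brieden, Gritzmann and Klee [4], we say that an algorithm with output $\hat\sigma$ has *accuracy* $\alpha_1/\alpha_2$ if

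$$\alpha_1\hat\sigma\le\sigma(K,j)\le\alpha_2\hat\sigma$$

for all inputs, where $\alpha_1,\alpha_2>0$ depend only on $j$ and $n$. A randomized algorithm must satisfy these inequalities with probability at least $2/3$ on each input.

For $j=1$ the best accuracy in oracle-polynomial time has order $(\log n/n)^{1/2}$, with or without randomization [3]. For $j\ge2$, the main theorem of [4] gives accuracy $(c/n)^j$, where $c$ is an absolute constant. That paper also obtains $(c/n)^{j/2}$ for centrally symmetric bodies. The latter order extends to all bodies by passing to $K-K$, and for $j=n$ it also follows from the barycentric spanners of [1]. We know of no better bound in the oracle model. On the other side, [4] shows that deterministic algorithms with $n^\beta$ calls have accuracy at most $(C\beta\log n/n)^{j/2}$. Here $C$ is unspecified, and the exponent is slightly smaller when $j$ is close to $n$.

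Later progress has concerned polytopes given by their vertices. After work of Khachiyan [10], Packer [15] and Di Summa et al. [6], Nikolov [14] reached accuracy $e^{-j/2-o(j)}$ for that input. These algorithms use the list of vertices, which an oracle does not supply.

Our positive result (Theorem 2.4) is as follows. For each $\varepsilon\in(0,1)$ there are a constant $D$ and a deterministic algorithm which, for all $1\le j\le n$ and all integers $L$ with $D\le L\le n/D$, finds a $j$-simplex $S\subset K$ with

$$\operatorname{vol}(S)\ \ge\ \left(\frac{(2-\varepsilon)L}{n}\right)^{j/2}\sigma(K,j).$$

It makes at most $De^Ls^{\beta_0}$ oracle calls, where $\beta_0$ is an absolute constant. For fixed $\varepsilon$, its running time is polynomial in $e^L$ and $s$.

Our negative result (Theorem 3.2) is that every algorithm making at most $N$ calls, randomized or not, has accuracy at most

$$\left(\frac{2\log(4(j+1)N)}{n}\right)^{j/2}.$$

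Taking $L$ proportional to $\log n$, we see that the accuracy in oracle-polynomial time is $(\Theta(\log n/n))^{j/2}$ for every $j$. The bounds also have the same leading constant $2$ whenever $\log s=o(\log N)$ and $\log N=o(n)$. For a fixed polynomial budget $O(s^\beta)$ with $\beta>\beta_0$, we only place the coefficient of $\log n/n$ between $2(\beta-\beta_0)$ and $2(\beta+1)$. No attempt is made to obtain practical values of the constants.

Several ingredients come from earlier work. Splitting the coordinates into blocks of logarithmic length goes back to Kochol [11] and to [3]. The concentration argument in Lemma 2.1 follows Milman's proof of Dvoretzky's theorem [13]. Choosing points successively with respect to an enclosing ellipsoid is the method of Dvoretzky and Rogers [7], and is used algorithmically in [6,10]. Bounding $\sigma(K,j)$ by the $j$ longest axes of an ellipsoid is the approach of [4,14]. The negative result adapts the randomly placed spikes used for the diameter in [3]. The main new observation is that the loss in the Dvoretzky–Rogers selection is cancelled by the gain from querying the oracle in subspaces of decreasing dimension.

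Section 1 fixes the model and collects the tools. The algorithm is given in Section 2, and the matching upper bound in Section 3.

## 1. Preliminaries

### 1.1. The model of computation

We work with oracle Turing machines as in [9]. A body $K\in\mathscr K^n$ is *well-bounded*: we are given positive rationals $\underline r,\bar R$ such that $K$ contains some ball of radius $\underline r$ and $K\subset\bar R\,\mathbb B^n$. Its size is $s=n+\operatorname{size}(\underline r)+\operatorname{size}(\bar R)$.

For $\eta>0$ put $K(\eta)=K+\eta\mathbb B^n$ and $K(-\eta)=\{x:x+\eta\mathbb B^n\subset K\}$. On a rational query $(y,\eta)$, a *weak separation oracle* either asserts that $y\in K(\eta)$, or returns a rational $c$ with $\|c\|_\infty=1$ and $c^Tx\le c^Ty+\eta$ on $K(-\eta)$. An algorithm has *degree* $\beta$ if it always makes $O(s^\beta)$ calls.

Two tasks can be carried out in oracle-polynomial time.

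- One can find an ellipsoid containing $K$ whose concentric copy, shrunk by the factor $\sqrt n(n+1)$, lies in $K$ [9, Theorem 4.6.1].
- Given rational $c$ and $\eta$ with $K(-\eta)\ne\emptyset$, one can find a rational $y\in K(\eta)$ with $c^Tx\le c^Ty+\eta$ on $K(-\eta)$ [9, Corollary 4.2.7].

We move the center of that ellipsoid to the origin. In Section 2 we may therefore assume that

$$r\mathbb B^n\subset K\subset R\,\mathbb B^n,\qquad r=\underline r/(n+1)^2,\quad R=2\bar R.$$

Let $h_K(c)=\max_{x\in K}c^Tx$.

**Proposition 1.1.** *Fix a rational $\delta\in(0,1)$. Given a rational vector $c$, one can find in oracle-polynomial time a rational $v\in K$ with $c^Tv\ge(1-\delta)h_K(c)$. The size of $v$ and the number of calls are bounded, independently of $c$, by a polynomial in $s$ whose degree is an absolute constant.*

**Proof.** If $c=0$, take $v=0$. Otherwise scale $c$ so that $\|c\|_\infty=1$; then $h_K(c)\ge r$. Put $\eta=\delta r/(1+2R+4nR/r)$. Round $c$ to a vector $c'$ of size polynomial in $s$ with $\|c-c'\|\le\eta$, and let $y$ solve the second task above for $(c',\eta)$.

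We have $(1-\eta/r)K\subset K(-\eta)$ and $K(\eta)\subset(1+\eta/r)K$. Hence $v=y/(1+\eta/r)$ lies in $K$, and

$$h_K(c)-c^Tv\le\eta(1+2R+4nR/r)=\delta r.\qquad\square$$

We call this operation a *probe* of $K$ in direction $c$ with tolerance $\delta$. From now on our algorithms use $K$ only through $r$, $R$ and probes.

### 1.2. Determinants and probability estimates

Let $\Delta(v_1,\dots,v_k)=\det(V^TV)$, where $V$ has columns $v_1,\dots,v_k$. This number equals $(k!\operatorname{vol}\operatorname{conv}\{0,v_1,\dots,v_k\})^2$. Appending a vector multiplies it by the squared distance of that vector from the span of the others.

We use two more elementary facts. A linear map of norm at most $1$ does not increase $j$-measure. Among the largest $j$-simplices in the convex hull of a finite set $P$, there is one with all its vertices in $P$.

**Proposition 1.2** ([4, Lemma 2.1])**.** *If an ellipsoid $E$ has squared semi-axes $\lambda_1\ge\dots\ge\lambda_n$, then*

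$$(j!\,\sigma(E,j))^2=c_j\lambda_1\cdots\lambda_j,\qquad\text{where } c_j=\frac{(j+1)^{j+1}}{j^j}\le e(j+1).$$

The next statement, a form of the power method, lets us avoid irrational eigenvectors.

**Proposition 1.3.** *Let $Z$ be a rational positive definite $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $k\le n$. In polynomial time one can find a rational $n\times k$ matrix $C$ of rank $k$ with*

$$\det(C^TZC)\ge\tfrac12\lambda_1\cdots\lambda_k\det(C^TC).$$

**Proof.** Put $p=n^2$. Perform $k$ steps of symmetric Gaussian elimination on $Z^{2p}$, always pivoting on a largest diagonal entry, and let $I$ be the set of pivot indices. Before step $i$ we have subtracted a matrix of rank $i-1$. The remaining matrix thus has an eigenvalue at least $\lambda_i^{2p}$, and the pivot is at least $\lambda_i^{2p}/n$.

Let $\psi(t)$ be the principal minor of $Z^t$ indexed by $I$. Then $\psi(0)=1$ and $\psi(2p)\ge n^{-k}(\lambda_1\cdots\lambda_k)^{2p}$. By the Cauchy–Binet formula, $\psi$ is a nonnegative combination of exponentials, so it is log-convex. Therefore

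$$\psi(2p+1)/\psi(2p)\ge\psi(2p)^{1/(2p)}\ge\tfrac12\lambda_1\cdots\lambda_k.$$

Let $C$ consist of the columns of $Z^p$ indexed by $I$. $\square$

The following estimates can be found in [12] and [5, Theorem II.13]. Matrix norms are operator norms.

**Proposition 1.4.** *Let $g$ be a standard Gaussian vector, let $\phi$ be $\eta$-Lipschitz, and let $t\ge0$. Each of the events $\phi(g)\ge\mathrm E\phi(g)+\eta t$ and $\phi(g)\le\mathrm E\phi(g)-\eta t$ has probability at most $e^{-t^2/2}$. A $b\times d$ matrix with independent standard Gaussian entries has norm greater than $\sqrt b+\sqrt d+t$ with probability at most $e^{-t^2/2}$.*

## 2. The lower bounds

We first explain where the constant comes from. Suppose that $\mathbb B^n$ is the smallest centered ellipsoid containing $K$. Then the projection of $K$ onto any $m$-dimensional subspace contains a point of squared norm at least $m/n$. With about $e^L$ probes in that subspace, we can find a point that realizes a fraction of about $2L/m$ of this value, provided that $m$ is much larger than $L$. The product $2L/n$ does not depend on $m$. Successive choices therefore give a simplex all of whose successive heights are about $\sqrt{2L/n}$.

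The smallest ellipsoid is not available to us, but any failure of this selection produces a smaller enclosing ellipsoid, and that suffices. The argument handles $j\gg L$. Smaller $j$ require a second iteration. For bounded $j$ we must also recover the factor $c_j$ of Proposition 1.2, which is the purpose of outcome (c) below.

### 2.1. A containment test

**Lemma 2.1.** *Let $0<\eta\le1/20$, and let $\Theta$ be a finite set of unit vectors in $\mathbb E^d$. There is an $L_0$ such that the following holds for all integers $b\ge L\ge L_0$.*

*Let $X\subset\mathbb E^b$ be finite and nonempty, with $1-\eta\le\|x\|\le1$ for all $x\in X$. Put $p=\lceil e^{-L}|X|\rceil$, and let $\phi(u)$ be the mean of the $p$ largest of the numbers $u^Tx$, $x\in X$. Then at least one of the following holds:*

(i) *$\phi(u)>\eta$ for some unit vector $u$;*

(ii) *some $b\times d$ matrix $G$ with $\|G\|\le1$ satisfies $\phi(G\theta)\ge(1-5\eta)\sqrt{2L/b}$ for all $\theta\in\Theta$.*

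**Proof.** The function $\phi$ is the support function of the convex hull of the centroids of the $p$-element subsets of $X$. Suppose that (i) fails. Then this hull lies in $\eta\mathbb B^b$, so $\phi$ is $\eta$-Lipschitz.

Put $t=\sqrt{2L}$, and let $g$ be a standard Gaussian vector in $\mathbb E^b$. For large $L$, a standard normal variable exceeds $(1-\eta)t$ with probability at least $2e^{-L}$. Thus the fraction of points $x\in X$ with $g^Tx\ge(1-2\eta)t$ has expectation at least $2e^{-L}$.

This fraction lies in $[0,1]$. Hence it is at least $e^{-L}$ with probability greater than $e^{-L}$, and on that event $\phi(g)\ge(1-2\eta)t$. The upper tail estimate of Proposition 1.4 now forces $\mathrm E\phi(g)\ge(1-3\eta)t$. The lower tail estimate then gives

$$\Pr\big(\phi(g)<(1-4\eta)t\big)\le e^{-L}.$$

Take $L_0$ so large that also $|\Theta|e^{-L_0}\le1/2$ and $\sqrt d+2\le\eta\sqrt{L_0}$. Let $G_0$ be a standard Gaussian $b\times d$ matrix. Each $G_0\theta$ is a standard Gaussian vector. With probability at least $1-1/2-e^{-2}>0$, we therefore have $\|G_0\|\le(1+\eta)\sqrt b$ and $\phi(G_0\theta)\ge(1-4\eta)t$ for all $\theta\in\Theta$. The matrix $G=G_0/((1+\eta)\sqrt b)$ satisfies (ii). $\square$

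In Theorem 2.2 and Lemma 2.3, a rational $\varepsilon\in(0,1/4]$ and a positive integer $d$ are fixed, and $\Gamma=d+2$. Implied constants may depend on $\varepsilon$ and $d$.

**Theorem 2.2.** *There are an integer $A\ge d$ and a deterministic algorithm with the following property. The input consists of $K$, an integer $L\ge A$, and a rational positive semidefinite $n\times n$ matrix $Q$ of rank $m\ge1$. With*

$$\kappa_m=(1-\varepsilon)\frac{2L}{m+AL},$$

*the algorithm does one of the following:*

(a) *it correctly asserts that $x^TQx\le1$ for all $x\in K$;*

(b) *it finds $v\in K$ with $v^TQv\ge\Gamma^2\kappa_m$;*

(c) *it finds a set $P\subset K$ of $O(1)$ points for which there is a linear map $T:\mathbb E^n\to\mathbb E^d$ with $\|Tx\|^2\le x^TQx$ for all $x$ and $T(\operatorname{conv}P)\supset\sqrt{\kappa_m}\,\mathbb B^d$.*

*It uses $O((m+L)e^L)$ probes of a fixed tolerance, and every point it outputs is the result of a probe. Its running time is polynomial in $e^L$ and the size of the input.*

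**Proof.** Put $\eta=\varepsilon/22$. Let $\Theta$ be a finite set of rational unit vectors that is $(\eta/\Gamma)$-dense in the unit sphere of $\mathbb E^d$, and take $L_0$ from Lemma 2.1. Choose $\tau\le\eta/(2\Gamma)$, the reciprocal of an integer, so small that $A=2/\tau^2\ge\max\{L_0,d\}$. Put

$$b=AL,\qquad\delta=\eta\tau,$$

so that $\sqrt{2L/b}=\tau$.

We first treat a single block of $b$ coordinates. Given a rational $b\times n$ matrix $M$, we shall do one of the following:

(a′) establish that $MK\subset\mathbb B^b$;

(b′) find $v\in K$ with $\|Mv\|\ge\Gamma\tau$;

(c′) find $P\subset K$ and $G$ with $|P|\le|\Theta|$, $\|G\|\le1$ and $G^TM(\operatorname{conv}P)\supset(1-10\eta)\tau\mathbb B^d$.

We need two finite sets of rational objects. The set $X_0$ consists of vectors in $\mathbb E^b$ with norms in $[1-\eta,1]$, and has a member within $\delta$ of every unit vector. The set $\mathscr G$ consists of $b\times d$ matrices of norm at most $1$, and is $\delta$-dense among all such matrices. Both are obtained from a grid of mesh about $\delta/(2\sqrt{bd})$, by shrinking the target by the factor $1-\delta/2$ and rounding. They have $e^{O(b)}$ members and can be listed in time $e^{O(b)}$.

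A *trial* is a pair $(U,\ell)$ of one of the two kinds

$$(\{u\},\ \Gamma\tau)\ \text{ with }u\in X_0,\qquad\qquad(G\Theta,\ (1-9\eta)\tau)\ \text{ with }G\in\mathscr G.$$

Its *value* for a nonempty $X\subset X_0$ is

$$\min_{u\in U}\big|\{x\in X:u^Tx>\ell+2\delta\}\big|.$$

We claim that some trial has value at least $\delta e^{-L}|X|$. Apply Lemma 2.1, and note that $\phi$ is $1$-Lipschitz. In case (i), some $u\in X_0$ has $\phi(u)\ge\eta-\delta\ge\Gamma\tau+3\delta$. In case (ii), some $G\in\mathscr G$ has $\phi(G\theta)\ge(1-6\eta)\tau$ for all $\theta\in\Theta$. Either way there is a trial with $\phi(u)\ge\ell+3\delta$ for all $u\in U$. Since $u^Tx\le1$, at least $\delta p$ of the numbers $u^Tx$ must then exceed $\ell+2\delta$. This proves the claim.

Start with $X=X_0$. While $X\neq\emptyset$, find a trial of largest value by enumeration. For each $u\in U$, probe $K$ in direction $M^Tu$ with tolerance $\delta$, obtaining $v_u$. Then apply the first of the following rules that fits.

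1. If some $\|Mv_u\|\ge\Gamma\tau$, stop with (b′).
2. If $u^TMv_u\ge\ell$ for all $u\in U$, stop with $P=\{v_u:u\in U\}$.
3. Otherwise choose $u\in U$ with $u^TMv_u<\ell$, and delete from $X$ all $x$ with $u^Tx>\ell+2\delta$.

If rule 2 is used, the trial is of the second kind, because rule 1 did not apply. For the same reason, $G^TM(\operatorname{conv}P)$ lies in $\Gamma\tau\mathbb B^d$. Its support function is at least $\ell$ on $\Theta$, and hence at least $\ell-\eta\tau=(1-10\eta)\tau$ on the whole unit sphere. This is (c′).

If rule 3 is used, then $h_{MK}(u)<\ell/(1-\delta)\le\ell+\delta$. Consequently no point within distance $\delta$ of $MK$ is ever deleted. If $MK\not\subset\mathbb B^b$, then $MK$ contains a unit vector, since it is convex and contains $0$. In that case $X$ cannot become empty. So $X=\emptyset$ establishes (a′). By the claim, there are at most $1+\delta^{-1}e^L\log|X_0|=O(Le^L)$ rounds.

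Now let $Q$ be given, and put $q=\lceil m/b\rceil$. Symmetric Gaussian elimination and approximation of square roots give a rational $m\times n$ matrix $M$ with

$$qQ\preceq M^TM\preceq(1+\eta)^2qQ.$$

Add zero rows, split $M$ into blocks $M_1,\dots,M_q$ of $b$ rows each, and run the above procedure on every block.

If all runs end in (a′), then $q\,x^TQx\le\sum_i\|M_ix\|^2\le q$ on $K$, which is (a). Otherwise we use

$$\frac{(1-10\eta)^2\tau^2}{(1+\eta)^2q}\ge(1-22\eta)\frac{2L}{m+b}=\kappa_m.$$

This shows that (b′) implies (b), and that (c′) for $M_i$ implies (c) with $T=G^TM_i/((1+\eta)\sqrt q)$. The total number of probes is $O(qLe^L)=O((m+L)e^L)$. $\square$

We refer to this algorithm as *testing $Q$*. In case (c), some $v\in P$ has $\|Tv\|^2\ge\kappa_m$. Hence **every test that does not end in (a) supplies a point $v\in K$ with $v^TQv\ge\kappa_m$.**

### 2.2. Large simplices from an enclosing ellipsoid

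**Lemma 2.3.** *Given $K$ and an integer $L\ge A$, one can compute a rational positive definite matrix $Z$ with $K\subset\{x:x^TZ^{-1}x\le1\}$ and, for each $k=1,\dots,n$, points $v_1,\dots,v_k\in K$ with*

$$\Delta(v_1,\dots,v_k)\ \ge\ \frac12\,\lambda_1\cdots\lambda_k\left((1-\varepsilon)^2\,\frac{2L}{n}\right)^{k}\binom{k+AL}{k}^{-1}.\tag{1}$$

*Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $Z$. The computation uses $O(n^3\log(2R/r))$ tests, on matrices of polynomial size, and polynomial additional time.*

**Proof.** We maintain a positive definite $W=Z^{-1}$ with $x^TWx\le1$ on $K$, starting from $W=R^{-2}I$.

For an $m$-dimensional subspace $H$ with basis matrix $Y$, put

$$Q_H=Y(Y^TZY)^{-1}Y^T.$$

This matrix does not depend on the basis, and $Z^{1/2}Q_HZ^{1/2}$ is an orthogonal projection of rank $m$. Put $\nu_m=(1-\varepsilon)m/n$.

For each $k$ in turn, take $C$ from Proposition 1.3 and let $H_k$ be its column space. For $m=k,k-1,\dots,1$, test $Q_{H_m}/\nu_m$. Unless the outcome is (a), we obtain $v_m\in K$ with

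$$v_m^TQ_{H_m}v_m\ge\kappa_m\nu_m=(1-\varepsilon)^2\,\frac{2L}{n}\cdot\frac{m}{m+AL}.\tag{2}$$

We then continue with $H_{m-1}=\{u\in H_m:u^Tv_m=0\}$, which has dimension $m-1$.

Suppose first that no test ends in (a). Fix $k$, and choose vectors $u_1,\dots,u_k$ that are orthonormal for the inner product given by $Z$ and satisfy $H_m=\operatorname{lin}\{u_1,\dots,u_m\}$ for all $m$. Then $Q_{H_m}=\sum_{i\le m}u_iu_i^T$, and $u_i^Tv_m=0$ for $i<m$. So the matrix $(u_i^Tv_m)$ is triangular, and its squared diagonal entries are the left-hand sides of (2). Let $V=(v_1,\dots,v_k)$. A change of basis in $H_k$, followed by the Cauchy–Binet and Cauchy–Schwarz relations, gives

$$\det(C^TZC)\prod_{m=1}^kv_m^TQ_{H_m}v_m=\det(C^TV)^2\le\det(C^TC)\,\Delta(v_1,\dots,v_k).$$

Together with (2) and Proposition 1.3, this proves (1).

Suppose next that the test for some subspace $H$ of dimension $m$ ends in (a), so that $x^TQ_Hx\le\nu_m$ on $K$. Define

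$$a=\frac{1-m/n}{1-\nu_m}\in[0,1],\qquad W'=aW+\Big(\frac1{1-\varepsilon}-a\Big)Q_H.$$

For $x\in K$ we have $x^TW'x\le a(1-\nu_m)+m/n=1$. The eigenvalues of $Z^{1/2}W'Z^{1/2}$ are $1/(1-\varepsilon)$, with multiplicity $m$, and $a$, with multiplicity $n-m$. If $m<n$, then $a>0$ and $\log a\ge1-1/a=-\varepsilon m/(n-m)$. Thus in all cases $W'$ is positive definite and

$$\log\frac{\det W'}{\det W}\ge m\big(-\log(1-\varepsilon)-\varepsilon\big)\ge\frac{\varepsilon^2}2.$$

It remains to control the size of the entries. Since $r\mathbb B^n\subset K$, we have $W'\preceq r^{-2}I$. Inductively $\det W'\ge R^{-2n}$, so the least eigenvalue of $W'$ is at least $\omega=r^{2n-2}R^{-2n}$. Put $\zeta=\varepsilon^2/(16n)$, and round the entries of $(1-\zeta)W'$ symmetrically to multiples of $\zeta\omega/n$. The result $W''$ has polynomial size and satisfies

$$(1-2\zeta)W'\preceq W''\preceq W'.$$

Hence $x^TW''x\le1$ on $K$, and $\det W''\ge e^{\varepsilon^2/4}\det W$.

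Replace $W$ by $W''$ and begin again with $k=1$. As $\det W$ stays between $R^{-2n}$ and $r^{-2n}$, there are at most $8\varepsilon^{-2}n\log(R/r)$ restarts. Each pass uses at most $n^2$ tests. $\square$

### 2.3. Simplices of arbitrary dimension

We can now prove the main result.

**Theorem 2.4.** *There is an absolute constant $\beta_0$ with the following property. For every $\varepsilon\in(0,1)$ there are an integer $D$ and a deterministic algorithm that accepts a well-bounded body $K\in\mathscr K^n$ of size $s$, given by a weak separation oracle, and integers $j,L$ with $1\le j\le n$ and $D\le L\le n/D$, and produces a $j$-simplex $S\subset K$ with*

$$\operatorname{vol}(S)\ge\left(\frac{(2-\varepsilon)L}{n}\right)^{j/2}\sigma(K,j).$$

*The algorithm makes at most $De^Ls^{\beta_0}$ oracle calls. For fixed $\varepsilon$, its running time is polynomial in $e^L$ and $s$.*

**Proof.** We may assume that $\varepsilon\le1/4$ is rational. It is enough to obtain the bound with $2(1-\varepsilon)^5$ in place of $2-\varepsilon$. Put

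$$\kappa=(1-\varepsilon)^4\,\frac{2L}{n},\qquad\Sigma=(j!\,\sigma(K,j))^2.$$

Our aim is then

$$(j!\operatorname{vol}(S))^2\ge(1-\varepsilon)^j\kappa^j\,\Sigma.\tag{3}$$

The constants are chosen in the following order. First take $d$ such that

$$2e(i+1)\le(1-\varepsilon)^{-i}\qquad\text{for all }i\ge d.\tag{4}$$

Take $A$ from Theorem 2.2, and then an integer $A_1$ with $(1+1/\varepsilon)^A\le(1+\varepsilon)^{A_1}$. Finally take $D\ge A/\varepsilon$ so large that $\xi=4(A+A_1)/(\varepsilon D)$ satisfies

$$2e(i+1)(e^{\xi i}-1)\le(1-\varepsilon)^{-i}\qquad\text{for all }i\ge1.\tag{5}$$

This is possible because $e^{\xi i}-1\le\xi ie^{\xi i}$ and the sequence $i(i+1)e^{-\varepsilon i/2}$ is bounded.

*Case 1: $j\ge A_1L$.* Apply Lemma 2.3, and let $S=\operatorname{conv}\{0,v_1,\dots,v_j\}$, using the points for $k=j$. The binomial theorem gives

$$\binom{j+AL}{j}\le(1+\varepsilon)^j(1+1/\varepsilon)^{AL}\le(1+\varepsilon)^{2j}\le(1-\varepsilon)^{-2j}.$$

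By (1) and Proposition 1.2,

$$(j!\operatorname{vol}(S))^2\ge\tfrac12\kappa^j\lambda_1\cdots\lambda_j\ge\frac{\kappa^j\Sigma}{2c_j}.$$

Since $j\ge d$, inequality (4) yields (3).

*Case 2: $j<A_1L$.* The algorithm works in phases. It maintains a subspace $F$ of dimension $f<j$, spanned by results of probes, and a rational $\mu$ such that

$$\operatorname{dist}(x,F)^2\le(1-\varepsilon)\mu\qquad\text{for all }x\in K.\tag{6}$$

Initially $F=\{0\}$ and $\mu=2R^2$.

For a subspace $F'$ of dimension less than $j$, to *examine $F'$* means to test the quadratic form

$$x\mapsto\frac{\operatorname{dist}(x,F')^2}{(1-\varepsilon)^2\mu}.$$

If the outcome is (a), we replace $(F,\mu)$ by $(F',(1-\varepsilon)\mu)$, which preserves (6), and begin a new phase. Otherwise we use $AL\le\varepsilon n$, which gives

$$(1-\varepsilon)^2\kappa_m\ge\kappa\qquad\text{for all }m\le n.\tag{7}$$

So the test supplies $v\in K$ with $\operatorname{dist}(v,F')^2\ge\kappa\mu$.

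To *complete* linearly independent points $v_1,\dots,v_k\in K$, we repeatedly examine their span and append the point found, until there are $j$ points. Unless a new phase begins, the result satisfies

$$\Delta(v_1,\dots,v_j)\ge(\kappa\mu)^{j-k}\Delta(v_1,\dots,v_k),\tag{8}$$

and we record the simplex $\operatorname{conv}\{0,v_1,\dots,v_j\}\subset K$.

A phase consists of two steps.

1. If $f\ge1$, compute a rational $n\times f$ matrix $C$ whose columns form an orthogonal basis of $F$ and have squared lengths in $[1/2,1]$. The body $K'=C^TK$ lies between $(r/2)\mathbb B^f$ and $R\,\mathbb B^f$. Probing $K$ in direction $Cu$ provides a probe of $K'$ in direction $u$, together with a preimage in $K$. Apply Lemma 2.3 to $K'$, obtaining $Z$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_f$. For each $k=1,\dots,f$, complete the preimages of the $k$ points found.

2. Examine $\{0\}$ and complete the point found. If this examination ends in (c) and $j<d$, also record all $j$-simplices with vertices in $P$.

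As soon as a phase runs to its end, we output a largest simplex $S$ recorded in it. Since $F\ne\mathbb E^n$, condition (6) forces $\mu\ge r^2$. Hence there are only $O(\log(2R/r))$ phases.

Consider the last phase. By (6), the body $K$ lies in the ellipsoid

$$\varepsilon\,x^TCZ^{-1}C^Tx+\operatorname{dist}(x,F)^2/\mu\le1,$$

where the first term is absent if $f=0$. The squared semi-axes of this ellipsoid in $F$ are at most $2\lambda_1/\varepsilon,\dots,2\lambda_f/\varepsilon$, and the others equal $\mu$. Let $k$ be the number of indices $i\le f$ with $2\lambda_i/\varepsilon>\mu$. Proposition 1.2 gives

$$\Sigma\le c_j\,(2/\varepsilon)^k\lambda_1\cdots\lambda_k\,\mu^{j-k}.\tag{9}$$

Suppose that $k\ge1$, and let $v_1,\dots,v_k\in K$ be the points obtained for this $k$ in step 1. We apply (1) in dimension $f$, and use $\|C\|\le1$, $(1-\varepsilon)^2\ge1/2$ and $k\le f<j<A_1L$. This gives

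$$\Delta(v_1,\dots,v_k)\ge\frac12\lambda_1\cdots\lambda_k\Big(\frac Lf\Big)^k\frac{k!}{(k+AL)^k}\ge\frac{k!\,\lambda_1\cdots\lambda_k}{2\,\big(j(A+A_1)\big)^k}.$$

Now combine this with (8), (9) and $\kappa\le2/D$:

$$\frac{\kappa^j\Sigma}{(j!\operatorname{vol}(S))^2}\le\frac{2c_j}{k!}\left(\frac{2\kappa j(A+A_1)}{\varepsilon}\right)^k\le2c_j\frac{(\xi j)^k}{k!}\le2e(j+1)(e^{\xi j}-1).$$

So (3) follows from (5).

Suppose finally that $k=0$, so that $\Sigma\le c_j\mu^j$. If $j\ge d$, the completion in step 2 has $\Delta\ge(\kappa\mu)^j$, and (3) follows from (4). If $j<d$, it suffices to show that

$$(j!\operatorname{vol}(S))^2\ge c_j(\kappa\mu)^j.\tag{10}$$

There are two possibilities for the examination of $\{0\}$.

- If it ended in (b), then by (7) it produced $v$ with $\|v\|^2\ge\Gamma^2\kappa\mu$. Since $\Gamma^2\ge e(d+1)\ge c_j$, inequality (8) gives (10).

- If it ended in (c), then $(1-\varepsilon)\sqrt\mu\,T$ has norm at most $1$. By (7), this map takes $\operatorname{conv}P$ onto a set containing $\sqrt{\kappa\mu}\,\mathbb B^d$. Lift the vertices of a largest $j$-simplex of this ball to $\operatorname{conv}P$. The lifted simplex has at least the same measure, and some $j$-simplex with vertices in $P$ is at least as large again. That simplex was recorded, so Proposition 1.2 gives (10).

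This proves (3) in all cases.

Altogether there are $O(n^3\log^2(2R/r))$ tests, each with $O(ne^L)$ probes. By Proposition 1.1, the number of oracle calls is $O(e^Ls^{\beta_0})$ for an absolute constant $\beta_0$. We enlarge $D$ to cover the implied constant. The results of probes have uniformly bounded polynomial size, and the matrices $W$ are rounded at every update. Hence all numbers in the computation have polynomial size, and the bound on the running time follows from Theorem 2.2 and Lemma 2.3. $\square$

**Corollary 2.5.** *Let $\beta>\beta_0$ and $\varepsilon\in(0,1)$. There is a deterministic oracle-polynomial-time algorithm of degree $\beta$ whose accuracy, for all sufficiently large $n$ and all $1\le j\le n$, is at least*

$$\left((2-\varepsilon)(\beta-\beta_0)\frac{\log n}{n}\right)^{j/2}.$$

**Proof.** We may take $\beta-\beta_0$ to be rational, by decreasing it slightly. Apply Theorem 2.4 with a smaller value of $\varepsilon$ and an integer $L\le(\beta-\beta_0)\log n$ that is within $2$ of this bound. Output a sufficiently close rational approximation of $\operatorname{vol}(S)$. $\square$

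For a full-dimensional polytope given by rational linear inequalities, the oracle can be implemented in polynomial time [9]. For such input, Corollary 2.5 therefore gives an ordinary polynomial-time algorithm.

## 3. An upper bound

We show that a ball is hard to distinguish from the convex hull of the same ball and a large, randomly rotated simplex. The following estimate for spherical caps is [2, Lemma 2.2].

**Proposition 3.1.** *If $z$ is uniformly distributed on the unit sphere of $\mathbb E^n$, $u$ is a unit vector and $0\le t<1$, then $\Pr(u^Tz\ge t)\le e^{-nt^2/2}$.*

**Theorem 3.2.** *Let $1\le j\le n$ and $N\ge1$. Suppose that a deterministic or randomized algorithm always makes at most $N$ oracle calls on bodies in $\mathscr K^n$ presented with $\underline r=1$ and $\bar R=n$. Then its accuracy for $\sigma(\cdot,j)$, even on these bodies alone, is at most*

$$\left(\frac{2\log(4(j+1)N)}{n}\right)^{j/2}.$$

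**Proof.** Define $\rho>0$ by $\rho^2=n/(2\log(4(j+1)N))$. Accuracy never exceeds $1$, so we may assume that $\rho>1$.

Let $x_0,\dots,x_j$ be the vertices of a largest $j$-simplex in $\mathbb B^n$; they can be taken to be unit vectors. For an orthogonal matrix $U$ put

$$K_U=\operatorname{conv}\big(\mathbb B^n\cup\{\rho Ux_0,\dots,\rho Ux_j\}\big).$$

Then $\mathbb B^n\subset K_U\subset n\mathbb B^n$ and $\sigma(K_U,j)\ge\rho^j\sigma(\mathbb B^n,j)$.

Give $\mathbb B^n$ the oracle that asserts membership when $\|y\|\le1$ and otherwise returns $c=y/\|y\|_\infty$. An answer of the first kind is valid for $K_U$ as well. An answer of the second kind is valid for $K_U$ provided that

$$\rho\,y^TUx_i\le\|y\|\qquad(i=0,\dots,j),\tag{11}$$

for then $c^Tx\le\|c\|\le c^Ty$ on $K_U$. Give $K_U$ an oracle that repeats the ball's answer whenever $\|y\|\le1$ or (11) holds. On other queries it gives any valid answer of polynomial size.

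Fix the random bits, and run the algorithm on $\mathbb B^n$. Its queries do not depend on $U$. Let $U$ be Haar distributed. By Proposition 3.1, the probability that one of these queries violates (11) is at most

$$N(j+1)e^{-n/(2\rho^2)}=\tfrac14.$$

Averaging over the random bits, we find a fixed $U$ for which the runs on $\mathbb B^n$ and on $K_U$ coincide with probability at least $3/4$.

Each run fails with probability at most $1/3$, and $\frac14+\frac13+\frac13<1$. So some output $\hat\sigma$ is correct for both bodies. It satisfies

$$\alpha_1\hat\sigma\le\sigma(\mathbb B^n,j)\le\rho^{-j}\sigma(K_U,j)\le\rho^{-j}\alpha_2\hat\sigma,$$

and hence $\alpha_1/\alpha_2\le\rho^{-j}$. $\square$

**Corollary 3.3.**

(i) *Let $\varepsilon>0$. For all sufficiently large $n$ and all $1\le j\le n$, a deterministic or randomized algorithm of degree $\beta$ has accuracy at most*

$$\left((2+\varepsilon)(\beta+1)\frac{\log n}{n}\right)^{j/2}.$$

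(ii) *Let $N=N(n)$ satisfy $\log N/\log n\to\infty$ and $\log N=o(n)$. On bodies of size at most $n^2$, the best accuracy attainable with $N$ oracle calls is*

$$\left((2+o(1))\frac{\log N}{n}\right)^{j/2},$$

*where the term $o(1)$ is uniform in $1\le j\le n$. This holds both for deterministic and for randomized algorithms.*

**Proof.** The bodies in Theorem 3.2 have size $n+O(\log n)$. This gives (i) and the upper bound in (ii). For the lower bound in (ii), fix $\varepsilon$ and apply Theorem 2.4 with

$$L=\lfloor\log N-2\beta_0\log n-\log D\rfloor=(1-o(1))\log N.$$

For large $n$ we have $D\le L\le n/D$, and at most $N$ calls are made. Since $\varepsilon$ is arbitrary, the assertion follows. $\square$

We finish with the formulation used in [4]. There $j=\gamma(n)$ for a prescribed nondecreasing function $\gamma$. A function $\alpha_\gamma$ is called the accuracy of oracle-polynomial-time approximation if every such algorithm has accuracy $O(\alpha_\gamma)$ and some algorithm has accuracy $\Omega(\alpha_\gamma)$.

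**Corollary 3.4.** *Let the value $j=\gamma(n)$ be supplied to the algorithm. If $\gamma$ is bounded, then $\alpha_\gamma=(\log n/n)^{\gamma(n)/2}$. If $\gamma$ is unbounded, then no function $\alpha_\gamma$ with these two properties exists.*

**Proof.** For bounded $\gamma$, combine Corollaries 2.5 and 3.3(i). In general, these corollaries show that every oracle-polynomial-time algorithm is surpassed by one of higher degree, by a factor of at least $2^{\gamma(n)}$ for all large $n$. If $\gamma$ is unbounded, this factor tends to infinity. $\square$
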